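# Minimax Regret in Sequential Point Estimation of Gini Index

Claude

*Autonomous unpublished manuscript*

**Abstract:** De and Chattopadhyay proposed a purely sequential rule for estimating the Gini index under squared error plus a cost $c$ per observation. The rule contains a term $n^{-\gamma}$ whose exponent is left to the user. This paper determines how to choose it. Incomes are i.i.d., with a fixed bound on the $q$-th absolute central moment of income relative to its mean, where $2<q<\infty$. Regret is measured against the sample Gini index with the best fixed size $n\ge2$, in the worst case over this class, as $c\downarrow0$. Among all sequential procedures, the smallest difference regret has order $c^{(2q-2)/(3q-2)}$, and $\gamma=1/2-1/q$ attains this order. The smallest ratio regret is asymptotic to an explicit multiple of $c^{-q/(5q-2)}$, and $\gamma=3/2-1/q$ with an explicit coefficient attains it. For procedures with ratio regret $o(c^{-q/(3q-2)})$, the two regrets obey a sharp trade-off, which every intermediate $\gamma$ attains. Both minimax orders are also found when the index is known to lie near a positive value, provided the moment bound is large enough.

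## 1. INTRODUCTION

A survey of income inequality has to balance accuracy against expense. Let $X,X_1,X_2,\ldots$ be i.i.d. nonnegative incomes with distribution $F$ and mean $\mu\in(0,\infty)$. The Gini index and its usual estimator are
$$G_F=\frac{E|X_1-X_2|}{2\mu},\qquad G_n=\frac{\widehat\Delta_n}{2\overline X_n},\quad\text{where }\ \widehat\Delta_n=\binom n2^{-1}\sum_{i<j}|X_i-X_j|. \tag{1.1}$$
The best sample size depends on the unknown asymptotic variance of $G_n$. De and Chattopadhyay (2015) estimate this variance while sampling. They prevent premature stopping by adding $n^{-\gamma}$, $0<\gamma<1/2$, to the estimated standard deviation. For a fixed population satisfying their conditions, every such $\gamma$ gives asymptotic risk efficiency.

Such a limit theorem cannot tell one exponent from another, and the surveyor does not know which population is being sampled. We therefore ask which $\gamma$ protects best against a whole class of populations, and whether any other procedure protects better.

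### 1.1. Literature Review and Our Contributions

#### 1.1.1. Literature on U-statistics

Hoeffding (1948) treated $G_n$ as a ratio of U-statistics. Sen and Ghosh (1981) used reverse martingales to control the risk of stopped U-statistics, and De and Chattopadhyay (2015) carried that method to the Gini index. We use it too. Sequential confidence intervals for the index appear in Chattopadhyay and De (2016) and in Shivam et al. (2026), whose rule also has a free exponent.

#### 1.1.2. Literature on minimum risk point estimation

The problem goes back to Robbins (1959). Starr (1966) and Starr and Woodroofe (1969) studied risk efficiency and regret for a normal mean, and Vardi (1979) considered exponential families. Distribution-free rules with a safeguard against early stopping are due to Ghosh and Mukhopadhyay (1979) and Chow and Yu (1981). Chow and Martinsek (1982) obtained regret $O(c)$ for the mean of a fixed population.

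The closest optimality theory is that of Woodroofe (1985), continued by Tahir (1989). It gives *local* minimax bounds for the regret in estimating a mean. Woodroofe (2004) chose the pilot size of a two-stage normal procedure by a minimax argument. We know of no earlier determination of the global minimax regret over a moment class, for the Gini index or for a mean.

Related ideas occur elsewhere. Pointwise and worst-case regret have different orders in stratified sampling (Carpentier et al., 2015). Guo et al. (2026) compare ratio and difference criteria for abandoning a task. Our lower bounds combine the remote atom of Bahadur and Savage (1956) with a constrained risk argument in the spirit of Brown and Low (1996).

#### 1.1.3. Contributions of this paper

Over a class defined by a bound on a moment of order $q>2$, we find the worst-case regrets of the rule for every $\gamma>0$. We also prove matching lower bounds over all stopping rules and estimators. In particular, each $\gamma\in(0,1/2)$ attains the minimax order of difference regret for exactly one moment order, namely $q=2/(1-2\gamma)$.

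The main difficulty is that the asymptotic variance can be arbitrarily small. For the Gini index this happens even in very unequal populations. We handle it through a uniform finite-sample lower bound for the mean square error of $G_n$ and pathwise inequalities for its variance estimator.

Section 2 describes the procedure and Section 3 states the results. Section 4 compares exponents, Section 5 gives extensions, and Section 6 concludes. Proofs are in the appendix.

## 2. SEQUENTIAL METHOD OF ESTIMATION

Fix $A>0$. A *procedure* $\mathcal P=(T,\delta)$ consists of a stopping time and an estimator based on $X_1,\ldots,X_T$. Both may be randomized and may depend on $c$. Its risk is
$$R_{\mathcal P}(F)=A\,E(\delta-G_F)^2+c\,E(T).$$
The benchmark is the best fixed-sample risk of (1.1),
$$R^\circ(F)=\min_{n\ge2}\{A\,E(G_n-G_F)^2+cn\}.$$
For $2<q<\infty$ and $K>0$, put
$$\mathcal F=\mathcal F(q,K)=\{F:\ E|X/\mu-1|^q\le K^q\},\qquad \beta=\frac12-\frac1q,\qquad \theta=1+2\beta .$$
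The worst-case *difference regret* and *ratio regret* are
$$D_c(\mathcal P)=\sup_{F\in\mathcal F}\{R_{\mathcal P}(F)-R^\circ(F)\},\qquad \rho_c(\mathcal P)=\sup_{F\in\mathcal F}\frac{R_{\mathcal P}(F)}{R^\circ(F)}. \tag{2.1}$$

Let $d(x)=E|x-X|$. The asymptotic variance of $\sqrt n\,G_n$ is $\xi^2=\mu^{-2}\operatorname{Var}\{d(X)-G_FX\}$. With $n_c=\xi\sqrt{A/c}$, the customary approximation to $R^\circ$ is $2cn_c$. It holds uniformly in the following sense.

**Lemma 2.1.** *As $c\downarrow0$, $\ \sup_{F\in\mathcal F}|R^\circ(F)-2cn_c|=O(c^{\theta/(1+\theta)})$.*

Write $d_n(x)=(n-1)^{-1}\sum_{i\le n}|x-X_i|$ and $\widehat\tau_n=n^{-1}\sum_{j\le n}X_jd_n(X_j)$. Let $S_n^2$ and $s_{wn}^2$ be the sample variances, with divisor $n-1$, of the $X_j$ and of the $2d_n(X_j)$. De and Chattopadhyay estimate $\xi^2$ by
$$V_n^2=\frac{\widehat\Delta_n^2S_n^2}{4\overline X_n^4}-\frac{\widehat\Delta_n\widehat\tau_n}{\overline X_n^3}+\frac{\widehat\Delta_n^2}{\overline X_n^2}+\frac{s_{wn}^2}{4\overline X_n^2}. \tag{2.2}$$
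This is nonnegative by (7.7) below. We set $G_n=V_n=0$ when $\overline X_n=0$. For fixed $m\ge3$, $a>0$ and $\gamma>0$, define
$$N_c=\min\{n\ge m:\ n\ge\sqrt{A/c}\,(V_n+an^{-\gamma})\}, \tag{2.3}$$
and estimate $G_F$ by $G_{N_c}$. Their rule has $a=1$ and $\gamma<1/2$. For small $c$, the earliest time at which (2.3) can stop is
$$\nu=\big\lceil (a\sqrt{A/c})^{1/(1+\gamma)}\big\rceil .$$

## 3. THEORETICAL RESULTS

All limits are taken as $c\downarrow0$, with the other constants fixed. We write $\sim$ when a ratio tends to one, and $\asymp$ when it stays between two positive constants. Let
$$a_*=K\Big(\frac{1+\beta}{e}\Big)^{1+\beta}.$$

**Theorem 3.1.** *Over $\mathcal F(q,K)$, the stopping rule (2.3) has the following regrets.*

1. *If $\gamma\le\beta$, then $D_c\asymp c\nu$.*
2. *If $\gamma>\beta$, then $D_c\sim AK^2\{\theta/(e\nu)\}^{\theta}$.*
3. *For every $\gamma>0$, $\ \rho_c\sim\frac12\max\{\nu,\ a_*\sqrt{A/c}\;\nu^{-1-\beta}\}$.*

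The competitors in the next theorem may use any estimator and may know $q$ and $K$.

**Theorem 3.2.** *The following hold over $\mathcal F(q,K)$.*

1. *[Minimax difference regret] $\ \inf_{\mathcal P}D_c(\mathcal P)\asymp c^{(2q-2)/(3q-2)}$. Rule (2.3) with $\gamma=\beta$ and any $a$ attains this order.*
2. *[Minimax ratio regret]*
$$\inf_{\mathcal P}\rho_c(\mathcal P)\sim\frac12\Big(\frac{a_*^2A}{c}\Big)^{q/(5q-2)}.$$
*Rule (2.3) with $\gamma=1+\beta$ and $a=a_*$ attains this, including the constant.*
3. *[Sharp trade-off] Every family of procedures with $\rho_c=o(c^{-q/(3q-2)})$ satisfies*
$$\liminf_{c\downarrow0}\ \rho_c^{\,\theta}D_c\ \ge\ AK^2\Big(\frac{\theta}{2e}\Big)^{\theta}.$$
*For rule (2.3) with $\beta<\gamma<1+\beta$ and any $a$, $\rho_c^{\,\theta}D_c$ converges to the right side.*

Thus, when $\beta<\gamma<1+\beta$, no procedure can reduce one regret by a fixed factor without asymptotically increasing the other.

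The lower bounds in Theorem 3.2 use populations close to perfect equality, but excluding those populations does not remove the difficulty. For $0\le g<1$, let $F^g$ put mass $(1+g)/2$ at $(1-g)/(1+g)$ and mass $(1-g)/2$ at $(1+g)/(1-g)$. It has mean one and Gini index $g$. For example, under $F^{0.6}$ a fifth of the people receive four fifths of the income.

Between the two atoms, $d(x)-gx$ has slope $2F^g(x)-1-g=0$. Hence $\xi=0$ under $F^g$. Put $K_g=(E_{F^g}|X-1|^q)^{1/q}$.

**Theorem 3.3.** *Let $0<\epsilon<g<1$ and $K>K_g$. Restrict the suprema in (2.1) to those $F\in\mathcal F(q,K)$ with $|G_F-g|\le\epsilon$. Then*
$$\inf_{\mathcal P}D_c(\mathcal P)\asymp c^{(2q-2)/(3q-2)},\qquad \inf_{\mathcal P}\rho_c(\mathcal P)\asymp c^{-2/(15q-6)}.$$
*Rule (2.3) attains the first order with $\gamma=\frac12-\frac1q$ and the second with $\gamma=\frac12-\frac3{5q}$.*

In particular, no procedure is uniformly risk efficient even on this smaller class.

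## 4. PERFORMANCE OF DIFFERENT EXPONENTS

De and Chattopadhyay assume sixteen positive moments. Table 1 evaluates Theorem 3.1 at $q=16$, where $\beta=7/16$. Its entries are proved orders, not simulation results.

**Table 1.** Worst-case regrets over $\mathcal F(16,K)$

| $\gamma$ | $D_c$ | $\rho_c$ | Status |
|---|---|---|---|
| $1/4$ | $c^{3/5}$ | $c^{-2/5}$ | worse than $\gamma=7/16$ in both |
| $7/16$ | $c^{15/23}$ | $c^{-8/23}$ | minimax order of $D_c$ |
| $1$ | $c^{15/32}$ | $c^{-1/4}$ | attains the trade-off |
| $23/16$ | $c^{5/13}$ | $c^{-8/39}$ | minimax order of $\rho_c$ |
| $2$ | $c^{5/16}$ | $c^{-25/96}$ | worse than $\gamma=23/16$ in both |

For every $q$, an exponent outside $[\beta,1+\beta]$ is worse than the nearer endpoint, by a power of $c$, in both regrets.

## 5. EXTENSIONS AND DISCUSSIONS

### 5.1. The Exponent Cannot Be Learned from the Data

Let $2<q'<q$ and $\theta'=2-2/q'$. A procedure with the minimax order of $D_c$ on $\mathcal F(q,K)$ has risk at most $cn_0$ at $F^0$, for some $n_0\asymp c^{-1/(1+\theta)}$. Apply (7.18) below to $\mathcal F(q',K')$. The difference regret on that class is at least of order $c^{\theta'/(1+\theta)}$, which exceeds the minimax order $c^{\theta'/(1+\theta')}$. So no procedure attains the minimax order of difference regret for two values of $q$.

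### 5.2. A Growing Pilot Sample

Drop the term $an^{-\gamma}$ from (2.3) and use the pilot size $m=\nu$. All our theorems remain true for this rule, because the proofs use only (7.12) and the fact that sampling stops at $\nu$ under $F^0$.

A fixed pilot size does not suffice. If $F$ has an atom and $G_F>0$, then $V_m=G_m=0$ with positive probability, and the risk does not tend to zero. Hence the remark of De and Chattopadhyay that their theorem also holds without $n^{-\gamma}$ needs a further assumption.

## 6. CONCLUDING REMARKS

Over a moment class, the term that prevents early stopping determines the worst-case performance of the sequential Gini estimator. With a suitable exponent, the existing rule is asymptotically as good as any procedure, in the senses of Theorems 3.2 and 3.3. We have not found the exact constants in Theorem 3.2(1) or Theorem 3.3.

## 7. APPENDIX: AUXILIARY RESULTS AND PROOFS

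### 7.1. Notation and Standard Facts

Dividing risks by $A$ and renaming $c/A$ as $c$, we take $A=1$. By scale invariance we take $\mu=1$, except in Lemma 7.7. Write $G=G_F$ and $Y=X-1$. Constants $C$ do not depend on $F\in\mathcal F$, $n$ or $c$. All $o(\cdot)$ terms are uniform in $F$, and $c$ is small.

Let $F_n$ be the empirical distribution function. For a function $f$, let $\overline f_n$ and $s_n(f)$ be the mean and standard deviation, with divisor $n$, of $f(X_1),\ldots,f(X_n)$. Put $s_n=s_n(\mathrm{id})$, so that $s_n(f)\le\mathrm{Lip}(f)s_n$. For any sequence, write $W_n^*=\sup_{k\ge n}|W_k|$.

U-statistics are reverse martingales (Lee, 1990), and $\|F_n-F\|_\infty$ is a reverse submartingale. For a nonnegative reverse submartingale, Doob's inequalities give $P(W_n^*\ge y)\le EW_n/y$ and $\|W_n^*\|_\alpha\le\frac{\alpha}{\alpha-1}\|W_n\|_\alpha$ for $\alpha>1$. With the inequality of Rosenthal (1970), this yields, for $Ef=0$ and $\alpha\ge2$,
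$$\|\overline f_n^{\,*}\|_\alpha\le C_\alpha\big(\|f\|_2\,n^{-1/2}+\|f\|_\alpha\, n^{-1+1/\alpha}\big). \tag{7.1}$$
We also use
$$P(\|F_n-F\|_\infty>y)\le2e^{-2ny^2},\qquad P(\overline X_n<1/2)\le e^{-n/(8EX^2)}. \tag{7.2}$$
The first bound is from Massart (1990). The second is Chernoff's bound with $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

Define
$$\psi(x)=d(x)-G(x+1)=(1-G)(x+1)-2E\min(x,X).$$
Then $E\psi=0$ and $\|\psi\|_2=\xi$. Also $1-G=E\min(X_1,X_2)\ge\frac12P(X>1/2)^2$, and the Paley–Zygmund inequality gives $P(X>1/2)\ge1/(4EX^2)$. Therefore
$$1-G\ge\kappa:=\tfrac1{32}(1+K^2)^{-2},\qquad|\psi(x)-(1-G)x|\le2,\qquad\xi\le\|\psi\|_q\le C. \tag{7.3}$$

Put $\chi_s(x)=I(x\le s)-F(s)$ and $h(x,y)=-\int_0^\infty\chi_s(x)\chi_s(y)\,ds$. Expanding $|x-y|=\int\{\chi_s(x)-\chi_s(y)\}^2ds$ gives
$$u(x,y):=\tfrac12|x-y|-\tfrac G2(x+y)=\tfrac12\{\psi(x)+\psi(y)\}+h(x,y).$$
The kernel $h$ is degenerate, and $\|h\|_2\le\int F(1-F)=G$ by Minkowski's inequality. If $U_n$ and $H_n$ are the U-statistics with kernels $u$ and $h$, then
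$$\overline X_n(G_n-G)=U_n=\overline\psi_n+H_n,\qquad\|H_n^*\|_2\le4G/n. \tag{7.4}$$

Since $0\le G_n\le1$, (7.4) implies $|G_n-G|\le|U_n|+|\overline Y_n|$. Moreover $\|U_n\|_q\le Cn^{-1/2}$, because $U_n$ is an average of means of $\lfloor n/2\rfloor$ centered i.i.d. terms (Hoeffding, 1963). Set
$$\ell_n=\|F_n-F\|_\infty+|G_n-G|+n^{-1/2}\le3,\qquad L_n=\ell_n+|\overline Y_n|+|\overline\psi_n|.$$
The preceding facts give
$$\|L_n^*\|_q\le Cn^{-1/2},\qquad\|\overline\psi_n^{\,*}\|_q\le Cn^{-1/2}(\xi+n^{-\beta}). \tag{7.5}$$

Finally, let $Q_n=G_n-G-\overline\psi_n=H_n-(G_n-G)\overline Y_n$. Apply Hölder's inequality with $1/q+\beta=1/2$, and note that $\|W\|_{1/\beta}\le\|W\|_q^{\min(1,q\beta)}$ when $|W|\le1$. As $\min(1,q\beta)>2\beta$, we obtain
$$\|Q_n^*\|_2\le Cn^{-\{1+\min(1,q\beta)\}/2}=o(n^{-\theta/2}). \tag{7.6}$$

### 7.2. Lemmas on Fixed Samples

**Lemma 7.1.** *Suppose $\overline X_n>0$, and let $M=\max_{i\le n}X_i$. Then:*

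1. $G_n^2/\sqrt n\le V_n\le4\sqrt n$.
2. $|\overline X_nV_n-s_n(\psi)|\le C\ell_ns_n$.
3. $\sqrt n\,V_n\ge(1-G_n)M/\overline X_n-3$ *and* $nV_n\ge M/\overline X_n-3$.
4. *If $\overline X_n\ge1/2$ and $\|F_n-F\|_\infty\le1/80$, then* $|G_n-G|\le8|\overline\psi_n|+2|H_n|I(G_n>G/2)$.

*Proof.* The $d_n(X_j)$ have average $\widehat\Delta_n$. Their empirical covariance with the $X_j$ is $\widehat\tau_n-\overline X_n\widehat\Delta_n$. Hence (2.2) can be written as
$$\overline X_n^2V_n^2=s_n(d_n-G_n\mathrm{id})^2+\frac{G_n^2s_n^2+s_n(d_n)^2}{n-1}. \tag{7.7}$$
Part 1 follows from $\mathrm{Lip}(d_n)\le2$, $s_n\le\sqrt n\,\overline X_n$ and $\widehat\Delta_n^2\le2S_n^2\le4s_n^2$.

For part 2, the last term of (7.7) is at most $5s_n^2/(n-1)$. The function $d_n-G_n\mathrm{id}-\psi$ has slope $\frac n{n-1}(2F_n-1)-(2F-1)-(G_n-G)$, so its Lipschitz constant is at most $C\ell_n$.

For part 3, use $d_n(M)\ge M-\overline X_n$ and $\widehat\Delta_n\le2\overline X_n$. Keeping only the largest observation in the sum of squares gives, for $0\le z\le1$,
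$$\sqrt n\,s_n(d_n-z\,\mathrm{id})\ge(1-z)M-3\overline X_n.$$
Use this in (7.7) with $z=G_n$ and with $z=0$.

Part 4 follows from (7.4) when $G_n>G/2$, so suppose $G_n\le G/2$. Numbers $y,z\in[0,1]$ with $|y-z|\le1/4$ satisfy $|y-z|\le4\{y(1-y)+z(1-z)\}$. Also $\int F_n(1-F_n)\le G_n\overline X_n$. Thus
$$-H_n\le2\int(F_n-F)^2\le\tfrac1{10}(G_n\overline X_n+G)\le\tfrac14G\overline X_n.$$
By (7.4), $\overline\psi_n\le-G\overline X_n/4\le-G/8$. Hence $|G_n-G|\le G\le8|\overline\psi_n|$. ∎

**Lemma 7.2.** *Let $\xi_n=(\overline{\psi^2}_n)^{1/2}$.*

1. *If $|f|\le b$ and $\alpha\ge2$, then $\big\|\sup_{k\ge n}|(\overline{f^2}_k)^{1/2}-\|f\|_2|\big\|_\alpha\le C_\alpha b/\sqrt n$.*
2. $V_n\ge\min(\xi_n,\xi+1)-CL_n$.
3. $\|\sup_{k\ge n}(\xi-V_k)^+\|_{q/(2\beta)}\le Cn^{-\beta}$ *and* $E\sup_{k\ge n}(V_k-\xi)^+\le Cn^{-\beta}$.

*Proof.* (1) Let $W=\sup_{k\ge n}|\overline{f^2}_k-Ef^2|$. Since $n^{1/\alpha}\|f^2\|_\alpha\le\sqrt n\,b\|f\|_2+b^2$, (7.1) gives
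$$\|W\|_\alpha\le C_\alpha(b\|f\|_2n^{-1/2}+b^2/n).$$
The supremum in the statement is at most $\min(W/\|f\|_2,\sqrt W)$. Use the first bound if $\|f\|_2\ge b/\sqrt n$, and the second otherwise.

(2) By (7.3), $\kappa s_n\le\xi_n+2$. Also $|s_n(\psi)-\xi_n|\le|\overline\psi_n|$. Lemma 7.1(2) therefore gives
$$|\overline X_nV_n-\xi_n|\le C_1L_n(1+\xi_n), \tag{7.8}$$
which is trivial when $\overline X_n=0$. Put $y=\min(\xi_n,\xi+1)\le C$. If $C_1L_n\le1$, then $(1+L_n)V_n\ge y(1-C_1L_n)-C_1L_n$, and the claim follows. If $C_1L_n>1$, the claim is trivial for large $C$.

(3) Take $f=\psi I(|\psi|\le n^{1/q})$, so that $\|\psi-f\|_2\le Cn^{-\beta}$. Part 1 gives $\|\sup_{k\ge n}(\xi-\xi_k)^+\|_\alpha\le C_\alpha n^{-\beta}$ for all $\alpha\ge2$. By part 2,
$$(\xi-V_k)^+\le(\xi-\xi_k)^++C\min(1,L_k).$$
Since $E\min(1,L_n^*)^{q/(2\beta)}\le E(L_n^*)^q\le Cn^{-q/2}$, the first bound follows.

Integrating Doob's weak inequality gives $E\sup_{k\ge n}\{\overline{(\psi-f)^2}_k\}^{1/2}\le2\|\psi-f\|_2$. With part 1, this shows $E\sup_{k\ge n}(\xi_k-\xi)^+\le Cn^{-\beta}$. When $\overline X_k\ge1/2$, (7.8) gives $V_k\le\xi_k+CL_k(1+\xi_k)$. Doob's inequality in $L^{q/2}$ bounds $\|\xi_n^*\|_q$, so $E\{L_n^*(1+\xi_n^*)\}\le Cn^{-1/2}$. The indices with $\overline X_k<1/2$ contribute at most $\sum_{k\ge n}4\sqrt k\,e^{-k/C}$. ∎

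For an integer $k\ge2$, put $t=20k/\kappa^2$ and define
$$Z=XI(X>t),\qquad\widetilde\psi=\psi I(X\le t),\qquad\widetilde Y=YI(X\le t),$$
$$\pi=P(X>t),\qquad\lambda=EZ,\qquad\widetilde\xi=\|\widetilde\psi\|_2,\qquad\widetilde\sigma=\|\widetilde Y\|_2.$$

**Lemma 7.3.** *For all $k\ge2$ and $F\in\mathcal F$,*
$$k\pi+\lambda^2+\widetilde\xi^{\,2}/k+\widetilde\sigma^2/k^2\le C\,E(G_k-G)^2.$$

*Proof.* We have
$$1-G_k=\frac{2\sum_{i<j}\min(X_i,X_j)}{(k-1)\sum_iX_i}\le\frac{2\sum_{j\ge2}X_j}{X_1}.$$
The event $\{X_1>t,\ \sum_{j\ge2}X_j\le2k\}$ has probability at least $\pi/2$, and on it $G_k-G\ge\kappa/2$. The $k$ events obtained by changing the distinguished index are disjoint. This bounds $k\pi$.

Let $E'$ denote expectation for a sample from $F$ conditioned on $[0,t]$. Since $k\pi\le k/t\le1/2$, we have $E'(G_k-G)^2\le2E(G_k-G)^2$.

Group the terms in the Hoeffding decomposition of $U=U_k$ under $E'$ according to which of $X_1,X_2$ they involve:
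$$U=U^{\emptyset}+U^{(1)}+U^{(2)}+U^{(12)}.$$
By orthogonality and symmetry, their second moments are at most $1$, $2/k$, $2/k$ and $4/k^2$ times $E'U^2$. Multiply the square of each group by $X_1X_2$. A factor $X_i$ is at most $t$ if the group involves it. Otherwise it is independent of the group and has mean at most one. As $t/k$ is constant, $E'(U^2X_1X_2)\le CE'U^2$.

In the same way, $E'(U^2X_1^2)\le tE'(U^2X_1)\le CtE'U^2$. Hence $E'(U^2\overline X_k^2)\le CE'U^2$. The Cauchy–Schwarz inequality applied to $U^2=U\overline X_k(G_k-G)$ now yields $E'U^2\le CE'(G_k-G)^2$.

Put $u_0=E'u$ and $u_1(x)=E'u(x,X)$. The variance formula for U-statistics then gives
$$\max\{u_0^2,\ k^{-1}E'u_1^2,\ k^{-2}E'u^2\}\le E'U^2\le C\,E(G_k-G)^2. \tag{7.9}$$
We compare the three terms on the left with $\lambda$, $\widetilde\xi$ and $\widetilde\sigma$.

First, split $Eu=0$ according to how many arguments exceed $t$. Using $\pi\le\lambda/t$,
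$$-(1-\pi)^2u_0\ge(1-G)(1-\pi)\lambda-3\pi\ge\kappa\lambda/4.$$

Second, $\psi(x)=2Eu(x,X)$, and $|u(x,y)|\le y$ for $x\le y$. So $|\psi(x)|\le2|u_1(x)|+2\lambda$ for $x\le t$.

Third, for $x\le y\le z$,
$$4u(x,z)-2u(x,y)-2u(y,z)=(1-G)(z-y)+(1+G)(y-x)\ge\kappa(z-x).$$
Thus $\kappa|X_1-X_2|\le4\sum_{i<j\le3}|u(X_i,X_j)|$, and $\operatorname{Var}'X\le CE'u^2$. Since $|E'Y|\le2\lambda$, we get $\widetilde\sigma^2\le C(E'u^2+\lambda^2)$. These three bounds and (7.9) complete the proof. ∎

### 7.3. Proof of Lemma 2.1

Write $r=R^\circ(F)\ge2c$. From now on, the quantities in Lemma 7.3 are evaluated at a sample size $k$ attaining $r$. Since $k\le r/c$ and $\widetilde\sigma\le K$, that lemma gives
$$\pi+\lambda^2\le Cr,\qquad\widetilde\xi^{\,2}\le Ckr\le Cr^2/c,\qquad\widetilde\sigma+\widetilde\sigma^{2/3}\le Crc^{-2/3}. \tag{7.10}$$
Put $n_1=c^{-1/(1+\theta)}$ and $r_1=cn_1=n_1^{-\theta}=\sqrt c\,n_1^{-\beta}$. By (7.6), for all $n\ge2$,
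$$\big|\sqrt n\,\|G_n-G\|_2-\xi\big|\le Cn^{-\beta}. \tag{7.11}$$
Taking $n=\lceil n_c+n_1\rceil$ gives $r\le c(n_c+Cn_1)^2/n+cn\le2cn_c+Cr_1$.

For the reverse bound, suppose first that $k\ge n_1$. Then (7.11) gives $r\ge2\sqrt{ck}\,\|G_k-G\|_2\ge2cn_c-Cr_1$.

Suppose next that $k<n_1$. By Hölder's inequality and (7.10),
$$\xi^2\le\widetilde\xi^{\,2}+C\pi^{2\beta}\le C(n_1r+r^{2\beta}).$$
Also $r^{2\beta}\le n_1^{-2\beta}+n_1r$, as is seen by comparing $r$ with $1/n_1$. Hence $(2cn_c)^2=4c\xi^2\le C(r_1r+r_1^2)$, which implies $2cn_c\le r+Cr_1$. ∎

### 7.4. Lemmas to Prove the Main Results

Write $N=N_c$, and let $R$ be its risk. By Lemma 7.1(1), $N$ is bounded for each $c$, so Wald's identities apply. From (2.3),
$$N\ge\nu,\qquad V_N\le\sqrt c\,N,\qquad\sqrt c\,(N-1-\nu)\le V_{N-1}\ \text{ if }N>\nu. \tag{7.12}$$
For the rest of the paper, put
$$x=\xi\nu^{\beta},\qquad\omega=\sqrt c\,\nu^{1+\beta}\sim a\nu^{\beta-\gamma}.$$
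Then $c\nu=\omega^2\nu^{-\theta}$, $cn_c=x\omega\nu^{-\theta}$ and $n_c=x\nu/\omega$. By (7.12) and Lemma 7.2(3),
$$cEN\le cn_c+C(\omega+\omega^2)\nu^{-\theta}. \tag{7.13}$$

**Lemma 7.4.** $\ R\le2cn_c+C\nu^{-\theta}\{\omega+\omega^2+\min(1,x^{2-q})+o(1)\}$.

*Proof.* If $x\le1$, then (7.5) and (7.6) give $E(G_N-G)^2\le C\nu^{-\theta}$, and (7.13) finishes the proof.

Let $x>1$ and $\mathcal E=\{N\le n_c/2\}$. On $\mathcal E$ we have $V_N\le\xi/2$, so $P(\mathcal E)\le Cx^{-q/(2\beta)}$ by Lemma 7.2(3). By Hölder's inequality, (7.5) and (7.6),
$$E\{(G_N-G)^2I_{\mathcal E}\}\le Cx^2\nu^{-\theta}P(\mathcal E)^{2\beta}+o(\nu^{-\theta})\le\{Cx^{2-q}+o(1)\}\nu^{-\theta}.$$

Off $\mathcal E$ we have $N\ge n':=\max(\nu,\lceil n_c/2\rceil)$. Multiplying $\xi\le\sqrt c\,N+(\xi-V_N)^+$ by $|\overline\psi_N|/\xi$ gives
$$|\overline\psi_N|\le\frac{\sqrt c}{\xi}\Big|\sum_{i\le N}\psi(X_i)\Big|+\frac{|\overline\psi_N|}{\xi}(\xi-V_N)^+.$$
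By Wald's second identity, the first term has $L^2$ norm $\sqrt{cEN}$. Since $\xi\ge n'^{-\beta}$, (7.5) gives $\|\overline\psi_{n'}^{\,*}/\xi\|_q\le Cn'^{-1/2}$. As $1/\beta<q/(2\beta)$, Hölder's inequality, Lemma 7.2(3) and (7.6) give
$$\|(G_N-G)I_{\mathcal E^c}\|_2\le\sqrt{cEN}+Cn'^{-\theta/2}.$$
By (7.13) and $x>1$, $EN\le Cn'$. The square of the last bound is therefore at most $cEN+C\sqrt c\,\nu^{-\beta}+Cn'^{-\theta}$. Here $\sqrt c\,\nu^{-\beta}=\omega\nu^{-\theta}$ and $(\nu/n')^\theta\le\nu/n'\le2\omega$. Add the sampling cost and apply (7.13). ∎

**Lemma 7.5.** *Let $\gamma>\beta$ and $x_0<\infty$. Uniformly over $F\in\mathcal F$ with $x\le x_0$,*
$$\nu^\theta R\le\min\{K^2(\theta/e)^\theta,\ a_*x\}+o(1).$$

*Proof.* Here $\omega\to0$. By (7.6) and (7.13), it suffices to bound $EW^2$, where $W=\nu^{\theta/2}\overline\psi_N$. By (7.5), $W$ is bounded in $L^q$. Put
$$\eta=1/\log\nu,\quad b=\eta\nu^{1/q},\quad f=\psi I(|\psi|\le b),\quad p=P(|\psi|>b),\quad\zeta=Ef.$$
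Let $\mathcal A$ be the event on which
$$N\le\nu/\eta,\qquad L_\nu^*\le\eta^2\nu^{-\beta},\qquad\sup_{n\ge\nu}\big|(\overline{f^2}_n)^{1/2}-\|f\|_2\big|\le\sqrt\eta\,\nu^{-\beta}.$$
By (7.1), failure of the first condition contributes at most $Cx^2\eta$ to $EW^2$. The other two fail with probability $o(1)$, by (7.5) and Lemma 7.2(1). Hence $E(W^2I_{\mathcal A^c})=o(1)$, and we may assume $P(\mathcal A)>0$.

On $\mathcal A$, $V_N\le(\omega/\eta)\nu^{-\beta}\le\eta^2\nu^{-\beta}$. Lemma 7.2(2) then gives $\xi_N\le C\eta^2\nu^{-\beta}$, and so
$$\max_{i\le N}|\psi(X_i)|\le\sqrt N\,\xi_N\le C\eta^{3/2}\nu^{1/q}<b.$$
It follows that $P(\mathcal A)\le e^{-p\nu}$ and that $\overline\psi_N=\overline f_N$ on $\mathcal A$. The third condition defining $\mathcal A$ also forces $\|f\|_2\le C\sqrt\eta\,\nu^{-\beta}$. By (7.1), $\|\overline f_N-\zeta\|_2=o(\nu^{-\theta/2})$. Thus
$$\|WI_{\mathcal A}\|_2\le\nu^{\theta/2}|\zeta|e^{-p\nu/2}+o(1).$$

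Now $\zeta=-E\{\psi I(|\psi|>b)\}$. Since $b\to\infty$, (7.3) shows that $|\psi|\le\{1+o(1)\}|Y|$ on $\{|\psi|>b\}$. Hölder's inequality gives $|\zeta|\le\{1+o(1)\}Kp^{\theta/2}$ and $|\zeta|\le\xi\sqrt p$. With $y=p\nu$,
$$EW^2\le e^{-y}\min(K^2y^\theta,\ x^2y)+o(1).$$
The minimum is at most $K^2y^\theta$, and also at most the geometric mean $Kxy^{1+\beta}$. Maximizing each resulting bound over $y$ proves the lemma. ∎

When $r$ is very small, additive bounds do not control the ratio. The next lemma covers that case.

**Lemma 7.6.** *Let $w=c\nu/r\le\nu/2$. There are numbers $\varepsilon_c\to0$ such that, for all $F\in\mathcal F$,*
$$\frac Rr\le w+C\Big\{\min(w,\varepsilon_c\nu)+\log\frac1c+\frac{c^{-1/3}}{\nu}+\frac x\omega\Big\}.$$

*Proof.* We use $|\psi-\widetilde\psi|\le2Z$ and $|Y-\widetilde Y|\le Z$ throughout.

*Step 1: sampling cost.* Put $n=N-1$. If $n\ge\nu$ and $\overline X_n\ge1/2$, then (7.12) and Lemma 7.1(2) give
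$$\sqrt{cn}\,(n-\nu)^+\le2\Big(\sum_{i\le N}\widetilde\psi(X_i)^2\Big)^{1/2}+C\ell_\nu^*\Big(\sum_{i\le N}\widetilde Y_i^2\Big)^{1/2}+C\sum_{i\le N}Z_i.$$
If $n\ge\nu$ and $\overline X_n<1/2$, the left side is at most $4n$. By (7.2), this case contributes $O(c)$ to its expectation.

The left side is a convex function of $n$. Let $\bar n=EN-1$. Jensen's inequality, the Cauchy–Schwarz inequality, (7.5) and Wald's identity give
$$\sqrt{c\bar n}\,(\bar n-\nu)^+\le C\{(\widetilde\xi+\widetilde\sigma\nu^{-1/2})\sqrt{EN}+\lambda EN+c\}.$$
Multiply by $\sqrt{c/\bar n}$ and use (7.10). Then $y=cE(N-\nu)$ satisfies
$$y\le C\big\{r+r(c^{-1/3}/\nu)^{1/2}+\sqrt{r(c\nu+y)}\big\}.$$
Consequently,
$$y\le Cr\{1+c^{-1/3}/\nu+\sqrt w\}. \tag{7.14}$$

*Step 2: a pathwise bound for the error.* Let $\Omega$ be the event that $\overline X_n\ge1/2$ and $\|F_n-F\|_\infty\le1/80$ for all $n\ge\nu$. By (7.2), $P(\Omega^c)=O(c)$. Let $B_n$ be the U-statistic formed from the products $Z_iZ_j$, and put
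$$M=\max_{i\le N}Z_i,\qquad s=M/N,\qquad J=|\overline{\widetilde\psi}_N|+\sqrt{B_N}+|H_N|I(G_N>G/2).$$
Since $(\sum_iZ_i-M)^2\le\sum_{i\ne j}Z_iZ_j$, we have $\overline Z_N\le s+\sqrt{B_N}$. Thus $|\overline\psi_N|\le2(J+s)$. On $\Omega$, Lemma 7.1(4) gives $|G_N-G|\le16(J+s)$. There are three cases on $\Omega$.

(a) If $s\le J$, then $|G_N-G|\le32\min(1,J)$.

In the other two cases $s>J$. Then $M>t$ is the largest income in the sample, and (7.3) gives $\kappa\overline X_N\le4s+2$.

(b) If $J<s\le\kappa/64$, then $1-G_N\ge\kappa/2$ and $\overline X_N\le3/\kappa$. As $M>40/\kappa^2$, Lemma 7.1(3) gives
$$\sqrt N\,V_N\ge\kappa^2M/6-3\ge\kappa^2M/12.$$
Hence $(G_N-G)^2\le Cs^2\le CV_N^2/N\le CcN$.

(c) If $s>\max(J,\kappa/64)$, then $\overline X_N\le Cs$. The second bound in Lemma 7.1(3) gives $V_N\ge1/C$ for small $c$. By (7.12), $M=sN\ge c^{-1/2}/C$. By Wald's identity and Markov's inequality, this has probability at most $Cc^{q/2}EN$.

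Combining the cases,
$$E(G_N-G)^2\le C\big[c+E\min(1,J^2)+cE\{NI(M>0)\}+c^{q/2}EN\big]. \tag{7.15}$$

*Step 3: the terms of (7.15).* By (7.1), (7.10) and $\widetilde\xi\le\xi$,
$$E\overline{\widetilde\psi}_N^{\,2}\le C(\lambda^2+\xi\widetilde\xi/\nu)\le Cr(1+x/\omega).$$
Since $EB_n=\lambda^2$, Doob's weak inequality gives
$$E\min(1,B_N)\le c+\int_c^1\frac{\lambda^2}{z}\,dz\le Cr\log(1/c).$$
If $G_N>G/2$, then Lemma 7.1(1) and (7.12) give $N^3\ge G^4/(16c)$. Also $N\ge\nu$. Applying (7.4) at the larger of these two lower bounds for $N$, we get
$$E\{H_N^2I(G_N>G/2)\}\le C\min(G^2,\ G^{2/3}c^{1/3}/\nu).$$
Now $G\le E|Y|\le2\max(\lambda,\widetilde\sigma)$, so (7.10) bounds this by $Cr(1+c^{-1/3}/\nu)$.

Finally, $P(M>0)\le\pi EN$. Therefore
$$cE\{NI(M>0)\}\le y+Cr\min(w,\ \nu\,cEN),\qquad c^{q/2}EN\le y+rw\,c^{q/2-1}.$$
Take $\varepsilon_c=\nu^{-1/2}+c^{q/2-1}+\sup_{F}cEN$, which tends to zero by (7.13). Note that $\sqrt w\le1+\min(w,\sqrt\nu)$. The lemma follows from (7.14), (7.15) and $R=c\nu+y+E(G_N-G)^2$. ∎

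**Lemma 7.7.** *Fix $g\in[0,1)$, $y>0$ and $z>0$ with $K_g^q+z^q<K^q$. Along a sequence $c\downarrow0$, let procedures $\mathcal P$ satisfy $R_{\mathcal P}(F^g)\le cn_0$, where $n_0\to\infty$ and $n_0=o(n_1)$. Put $p=y/n_0$. Let $F^{g,p}$ be the mixture of $F^g$, with weight $1-p$, and an atom at $M=zp^{-1/q}$, with weight $p$. Then $F^{g,p}\in\mathcal F$ eventually, its Gini index tends to $g$, and*
$$R_{\mathcal P}(F^{g,p})\ge\{1-o(1)\}(1-g)^2z^2e^{-y}p^\theta, \tag{7.16}$$
$$R^\circ(F^{g,p})\le\{2+o(1)\}z\sqrt c\,p^\beta=o(p^\theta). \tag{7.17}$$

*Proof.* The mean is $1-p+pM\to1$, and $E|X/\mu-1|^q\to K_g^q+z^q$. The Gini index is
$$g_p=\frac{(1-p)^2g+p(1-p)(M-1)}{1-p+pM}=g+\{1+o(1)\}(1-g)zp^{\theta/2}.$$
The function $d-g_p\,\mathrm{id}$ has slope $O(pM)$ between the atoms of $F^g$. Its slope from the upper atom to $M$ lies in $[0,1]$. Hence $\xi\le\{1+o(1)\}M\sqrt p=\{1+o(1)\}zp^\beta$. Lemma 2.1 and $n_0=o(n_1)$ give (7.17).

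Let $\mathcal P=(T,\delta)$. The law of $n$ observations from $F^{g,p}$ is at least $(1-p)^n$ times their law under $F^g$. Summing over the events $\{T=n\}$ gives
$$R_{\mathcal P}(F^{g,p})\ge E_{F^g}\{(1-p)^T(\delta-g_p)^2\}.$$
Under $F^g$ we have $ET\le n_0$ and $E(\delta-g)^2\le cn_0$. The inequalities of Minkowski and Jensen give
$$R_{\mathcal P}(F^{g,p})^{1/2}\ge(g_p-g)(1-p)^{n_0/2}-\sqrt{cn_0}.$$
Since $cn_0=o(p^\theta)$, (7.16) follows. ∎

Take $g=0$, choose $y=\theta$ or $y=1+\beta$, and let $z\uparrow K$. For procedures as in Lemma 7.7, this gives
$$D_c\ge\{1-o(1)\}K^2\Big(\frac{\theta}{en_0}\Big)^\theta,\qquad\rho_c\ge\{1-o(1)\}\frac{a_*}{2\sqrt c\;n_0^{1+\beta}}. \tag{7.18}$$
For $g>0$, the same bounds hold on the class of Theorem 3.3 with smaller positive constants.

### 7.5. Proof of Theorem 3.1

*Lower bounds.* Under $F^0$ we have $N=\nu$, $R=c\nu$ and $r=2c$. Hence $D_c\ge c(\nu-2)$ and $\rho_c\ge\nu/2$. If $\gamma>\beta$, then $\nu=o(n_1)$, and (7.18) with $n_0=\nu$ supplies the remaining lower bounds. If $\gamma\le\beta$, the second entry of the maximum in part 3 is $a_*/\omega=O(1)$, so nothing more is needed.

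*Difference regret.* If $\gamma\le\beta$, then $\omega\ge1/C$ and $r_1\le Cc\nu$. Lemmas 2.1 and 7.4 give $D_c\le Cc\nu$.

For the other upper bounds, it suffices to consider sequences $c\downarrow0$ and $F\in\mathcal F$ along which $x\to x_\infty\in[0,\infty]$. Let $\gamma>\beta$, so that $\omega\to0$ and $r_1=o(\omega\nu^{-\theta})$. If $x_\infty=\infty$, Lemmas 2.1 and 7.4 give $R-r\le o(\nu^{-\theta})$. If $x_\infty<\infty$, Lemma 7.5 gives $R\le\{K^2(\theta/e)^\theta+o(1)\}\nu^{-\theta}$. This proves part 2.

*Ratio regret.* Put $\Lambda=\max(\nu,1/\omega)$. Comparing $\nu$ with $c^{-1/(4+2\beta)}$ shows that
$$\Lambda^2\ge\Lambda\nu\ge c^{-1/(2+\beta)}\ge c^{-2/5}.$$
Hence $\log(1/c)+c^{-1/3}/\nu=o(\Lambda)$.

If $x_\infty=0$, then $x/\omega=o(\Lambda)$. The same holds if $\gamma\le\beta$, since then $x/\omega\le C\nu^\beta$. In both cases Lemma 7.6 gives $R/r\le\nu/2+o(\Lambda)$.

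It remains to treat $\gamma>\beta$ with $x_\infty>0$. Here Lemma 2.1 gives $r\sim2x\omega\nu^{-\theta}$. If $x_\infty=\infty$, Lemma 7.4 gives $R/r\le2+C/(x\omega)=o(\Lambda)$. If $x_\infty<\infty$, Lemma 7.5 gives $R/r\le\{a_*+o(1)\}/(2\omega)$. This proves part 3. ∎

### 7.6. Proof of Theorem 3.2

All statements about rule (2.3) follow by substituting $\nu$ in Theorem 3.1. We prove the lower bounds, using $R^\circ(F^0)=2c$.

(1) Note that $r_1=c^{(2q-2)/(3q-2)}$. Suppose that $D_c\le o(r_1)$ along a sequence of procedures. Then $R_{\mathcal P}(F^0)\le cn_0$ for some $n_0\to\infty$ with $n_0=o(n_1)$. By (7.18), $D_c/r_1\ge(n_1/n_0)^\theta/C\to\infty$, which is a contradiction.

(2) Let $n_0=(a_*/\sqrt c)^{1/(2+\beta)}$, which is $o(n_1)$. If $\rho_c\le n_0/2$, then $R_{\mathcal P}(F^0)\le cn_0$. By (7.18), $\rho_c\ge\{1-o(1)\}n_0/2$.

(3) By part 2, $\rho_c\to\infty$, and by assumption $\rho_c=o(n_1)$. Apply the first bound of (7.18) with $n_0=2\rho_c$. ∎

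### 7.7. Proof of Theorem 3.3

Under $F^g$, $\overline\psi_n=0$ and $\overline X_n\ge(1-g)/(1+g)$. By (7.4), $E(G_n-g)^2\le C/n^2$. Therefore $R^\circ(F^g)=O(c^{2/3})=o(r_1)$. The proof of Theorem 3.2(1), with $F^g$ in place of $F^0$, gives the lower bound for $D_c$. Theorem 3.1 gives the upper bound.

For the ratio, let $\gamma=\frac12-\frac3{5q}>\beta$ and $\Gamma=c^{-2/(15q-6)}$. Then
$$\nu\asymp c^{-5q/(15q-6)},\qquad\nu c^{1/3}\asymp1/\omega\asymp\Gamma.$$
On the restricted class, (7.10) gives
$$g-\epsilon\le G\le\widetilde\sigma+\lambda\le C(rc^{-2/3}+\sqrt r).$$
Hence $r\ge c^{2/3}/C$ and $w\le C\Gamma$. If $x\le1$, Lemma 7.6 gives $R/r\le C\Gamma$. If $x>1$, Lemmas 2.1 and 7.4 give $R/r\le2+C/\omega\le C\Gamma$.

Conversely, suppose that $\rho_c=o(\Gamma)$ along a sequence of procedures. Then $R_{\mathcal P}(F^g)=o(\Gamma c^{2/3})=o(c\nu)$. So Lemma 7.7 applies with some $n_0\to\infty$, $n_0=o(\nu)$. It gives $\rho_c\ge(\nu/n_0)^{1+\beta}/(C\omega)$, and thus $\rho_c/\Gamma\to\infty$. This contradiction completes the proof. ∎
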